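# A note on the other half of the stochastic control problem with model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sîrbu's formulation of robust control, a controller with elementary feed-back strategies moves first, nature replies with an open-loop control, and the value is the same for every filtration available to nature. We ask whether this remains true when nature moves first. We assume bounded coefficients, Lipschitz in the state, and a boundedly invertible volatility that nature does not control. If no mixture of the controller's actions cancels the influence of nature at the initial point, the answer is yes. The value is then what the controller can guarantee by privately drawing one of finitely many strategies. The reason is that a control adapted to the Brownian motion alone can produce coin tosses that are almost independent of the state, for all elementary strategies at once. In dimension at least four, with identity volatility, every initial drift violating the condition extends to a problem whose value depends on the filtration, provided each player has at least two actions.

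## 1. Introduction

Sîrbu [S] models robust control in two steps. The controller, who sees only the state, commits to an elementary feed-back strategy $\alpha$. Nature then picks an open-loop control $v$, adapted to a filtration $\mathbb F$ that contains the Brownian motion $W$ and possibly more. The value $\sup_\alpha\inf_v$ is shown there to be the same for all $\mathbb F$. We study the other half of the problem, $\inf_v\sup_\alpha$, in which nature announces her model, as a process, and the controller replies. **Does this value depend on $\mathbb F$?**

There is a good reason to think so, since a player who moves first needs secrets. In a large filtration, nature can toss coins out of sight. In the Brownian filtration, with invertible volatility, she appears to have no secrets at all. If her control is piecewise constant, the controller recovers $W$ from the state one time step after another, and knows each of her moves as it is made.

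We prove that, for drift uncertainty and under a non-cancellation condition at the initial point, the value nevertheless does not depend on $\mathbb F$. It equals the value of the original problem for a controller who may draw his strategy at random. Thus being told a Brownian model is worth exactly as much as owning a private die. This also gives one answer, within the strong formulation, to the question about randomization that closes [S]. When the condition fails, the filtration can matter.

Bayraktar, Cosso and Pham [BCP] extend the model of [S] to switching problems, with the controller still moving first. Possamaï, Touzi and Zhang [PTZ] compare several formulations of zero-sum games. Purification theorems for games [DWW, AKRRW, CJQ] start from an atomless signal that is given to the player. Here, any private information has to be manufactured.

The closest work we know concerns a single equation with no opponent. Tsirelson [T] showed that a bounded drift, acting on intervals that accumulate at time zero, can separate the filtration of a solution from that of its noise. Rásonyi, Schachermayer and Warnung [RSW] and Prokaj and Schachermayer [PS] hide a drift using only the Brownian filtration. Feyel, Üstünel and Zakai [FUZ] approximate any absolutely continuous law on Wiener space, in total variation, by the law of an adapted shift. In our problem the observer knows the construction and acts on the same drift, and one control must work against all his strategies. We borrow the backward chain of intervals from [T], and the hashing estimate from privacy amplification [BBR, ILL]. We have not found the question, or the results below, in the literature.

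## 2. Model Uncertainty when Nature Moves First

### 2.1 The Stochastic System

Let $W$ be a $d$-dimensional Brownian motion for a filtration $\mathbb F=(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions. Its own augmented filtration is $\mathbb F^W$. For compact metric spaces $U,V$, consider
$$dX_t=b(t,X_t,u_t,v_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=x\in\mathbb R^d. \tag{1}$$

**Standing assumption:**

1. **(C)** $b$ and $\sigma$ are jointly continuous, and the pay-off $g:\mathbb R^d\to\mathbb R$ is bounded and continuous.
2. **(L)** $b$ and $\sigma$ are Lipschitz in the state, uniformly in the other variables.
3. **(B)** $\sigma$ is an invertible $d\times d$ matrix, and $b,\sigma,\sigma^{-1}$ are bounded.

The controller may act on the volatility, but nature may not. Put $\theta\triangleq\sigma^{-1}b$, and let $L$ bound both $|\theta|$ and its Lipschitz constant in the state.

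Nature chooses from the set $\mathcal V(\mathbb F)$ of $V$-valued $\mathbb F$-predictable processes. We call the elements of $\mathcal V(\mathbb F^W)$ *Brownian controls*. Let $(\mathcal B_t)$ be the raw filtration of $\mathcal C=C([0,T],\mathbb R^d)$. Its stopping times are called stopping rules.

**Definition 2.1** ([S]). An *elementary strategy* is a map
$$\alpha(t,y)=\sum_{k=1}^n\xi_k(y)1_{\{\tau_{k-1}(y)<t\le\tau_k(y)\}},$$
where $0=\tau_0\le\dots\le\tau_n=T$ are stopping rules and $\xi_k:\mathcal C\to U$ is $\mathcal B_{\tau_{k-1}}$-measurable. The set of these maps is $\mathcal A$.

**Theorem 2.2** ([S, Theorem 2.3]). *For continuous coefficients, locally Lipschitz and of linear growth in the state, the state equation with $u_t=\alpha(t,X)$ has a unique strong solution $X^{\alpha,v}$ for each $\alpha\in\mathcal A$ and $v\in\mathcal V(\mathbb F)$. With $J(\alpha,v)\triangleq\mathbb E[g(X_T^{\alpha,v})]$, the value $\sup_\alpha\inf_vJ(\alpha,v)$ is the lower value $V^-$ given by the lower Isaacs equation, whatever $\mathbb F$ is.*

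### 2.2 Reversing the Order of Moves

Define
$$\overline V_{\mathbb F}\triangleq\inf_{v\in\mathcal V(\mathbb F)}\sup_{\alpha\in\mathcal A}J(\alpha,v),\qquad 
V^r_{\mathbb F}\triangleq\sup_{\mu}\inf_{v\in\mathcal V(\mathbb F)}\sum_\alpha\mu(\alpha)J(\alpha,v),$$
where $\mu$ runs over the finitely supported probabilities on $\mathcal A$. In the second problem nature knows $\mu$, but not the outcome of the draw. Clearly,
$$V^-\le V^r_{\mathbb F}\le\overline V_{\mathbb F}\le\overline V_{\mathbb F^W}. \tag{2}$$

We call $\mathbb F$ *rich* if, for each $t>0$, there is an $\mathcal F_t$-measurable uniform variable independent of $W$. Our non-cancellation condition involves only the initial point:

**(N)** For every probability $\lambda$ on $U$, the map $v\mapsto\int_U\theta(0,x,u,v)\,\lambda(du)$ is not constant.

The main result is the following.

**Theorem 2.3.** *Under the standing assumption, there is a number $V^*$, not depending on the probability space or the filtration, with the following properties.*

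1. *If $\mathbb F$ is rich, then $V^r_{\mathbb F}=\overline V_{\mathbb F}=V^*$.*
2. *If (N) holds, then $V^r_{\mathbb F}=\overline V_{\mathbb F}=V^*$ for **every** $\mathbb F$, including $\mathbb F^W$.*
3. *Let $d\ge4$, and let $U$ and $V$ have at least two points each. Let $b_0:U\times V\to\mathbb R^d$ be continuous, with $\int b_0(u,v)\lambda(du)$ independent of $v$ for some probability $\lambda$. Then there is a problem satisfying the standing assumption, with $\sigma=I$ and $b(0,\cdot,u,v)=b_0(u,v)$, for which $\overline V_{\mathbb F^W}>V^*$.*

The second item rests on a statement that does not involve the pay-off. Write $\|\cdot\|$ for total variation distance, that is, the supremum over events. If $Z$ takes values in a finite set or in $\{0,1\}^{\mathbb N}$, put
$$\delta(Z\mid S)\triangleq\big\|\mathrm{Law}(Z,S)-\mathrm{Unif}\otimes\mathrm{Law}(S)\big\|.$$

**Theorem 2.4.** *Suppose the standing assumption and (N) hold, and let $\eta>0$. For every small enough $t_0>0$, there are a Brownian control $v$ and an $\mathcal F^W_{t_0}$-measurable $\zeta\in\{0,1\}^{\mathbb N}$ such that*
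$$\delta\big(\zeta\mid X^{\alpha,v}_{[0,t_0]}\big)\le\eta\qquad\text{for all }\alpha\in\mathcal A.$$

**Remark 2.5.**

1. Condition (N) holds if there are $v,v'$ and a vector $e$ with $e\cdot\theta(0,x,u,v)>e\cdot\theta(0,x,u,v')$ for all $u$. It fails for $\theta=uv$ with $U=\{-1,1\}$, although neither pure action cancels nature.
2. It matters in Theorem 2.4 that strategies are elementary. Take $b=u+v$, $\sigma=1$, $x=0$ and $U=V=[-1,1]$. Against any Brownian control $v_t(W)$, the general feed-back $u_t=-v_t(X)$ admits the solution $X=W$, which reveals everything.

## 3. Proofs

We first find an optimal model for nature among relaxed controls on arbitrary spaces. We then replace it by a model that uses one private random variable, and finally manufacture that variable from $W$.

A *relaxed control* is a predictable process $m$ with values in the compact space $\mathcal P(V)$, acting through $\theta(t,x,u,m)=\int\theta(t,x,u,z)\,m(dz)$. Theorem 2.2 applies to such controls. We rewrite (1) as
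$$dY_t=\theta(t,X_t,u_t,m_t)\,dt+dW_t,\qquad dX_t=\sigma(t,X_t,u_t)\,dY_t,\qquad Y_0=0. \tag{3}$$
By Girsanov's theorem, $Y$ is an $\mathbb F$-Brownian motion under an equivalent measure $\mathbb P^0$ that agrees with $\mathbb P$ on $\mathcal F_0$. The Cauchy–Schwarz inequality gives
$$\mathbb P(A)\le C_0\,\mathbb P^0(A)^{1/2},\qquad C_0=e^{L^2T/2}. \tag{4}$$
We also use Pinsker's inequality in the following form. If $\hat{\mathbb P}$ is the Girsanov transform of $\mathbb P$ with bounded integrand $\phi$, then
$$\|\mathbb P-\hat{\mathbb P}\|^2\le\tfrac14\,\mathbb E\int_0^T|\phi_t|^2dt. \tag{5}$$

**Lemma 3.1.** *Close (3) either by $u_t=\alpha(t,X)$ or by $u_t=\alpha(t,Y)$. For each elementary strategy of one kind, there is one of the other kind that gives the same solution against every $m$.*

Proof: Both systems are well posed, by Theorem 2.2 applied to the pair $(X,Y)$. Passing to $\mathbb P^0$, it suffices to match the processes $u$ when $\theta=0$. Then $Y$ is a Brownian motion. Let $\mathbb G$ be its augmented filtration.

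Stopping times of $\mathbb G$ are predictable and satisfy $\mathcal G_\tau=\mathcal G_{\tau-}$. Predictable times and processes have versions in the uncompleted filtration [JS, Lemma I.2.17]. Hence, if a continuous process $Z$ generates $\mathbb G$, every process built as in Definition 2.1 from $\mathbb G$-stopping times is indistinguishable from $\alpha(\cdot,Z)$ for some $\alpha\in\mathcal A$. Taking $Z=Y$ converts a strategy that reads $X$.

For the converse, we check that $X$ generates $\mathbb G$ when $u=\alpha(\cdot,Y)$. Suppose that $\tau_{k-1}(Y)$ is a stopping time for $X$, and that $Y$ stopped there is adapted to $X$. Continue the stopped path by $\sigma^{-1}(t,X_t,\xi_k(Y))\,dX_t$. The result is adapted to $X$ and agrees with $Y$ up to $\tau_k(Y)$. The rule $\tau_k$ therefore takes the same value on it as on $Y$, which completes the induction. $\diamond$

From now on, strategies read $Y$. Let $\Gamma^\alpha$ be a predictable version of the solution map of $dX=\sigma(t,X,\alpha(t,Y))\,dY$ under Wiener measure. Put
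$$\theta^\alpha(t,y,z)\triangleq\theta(t,\Gamma^\alpha_t(y),\alpha(t,y),z).$$
The closed-loop system is equivalent to $X=\Gamma^\alpha(Y)$ and
$$Y=W+\int_0^\cdot\theta^\alpha(t,Y,m_t)\,dt, \tag{6}$$
so (6) has a unique adapted solution on every stochastic basis. We record one consequence of strong existence and uniqueness.

**(R)** Suppose that, after time $a$, the control is a given non-anticipative function of an $\mathcal F_a$-measurable variable $Z$ and of the increments of $W$ after $a$. Then $Y$ is a function of $(Z,Y_{[0,a]})$ and of these increments. If two such systems have laws of $(Z,Y_{[0,a]})$ at distance $\eta$, their joint laws of $Z$, $Y$ and the increments are at distance at most $\eta$. To see this, couple the initial data and use the same increments.

Identify $m$ with the measure $m_t(dz)\,dt$, an element of a compact metric space. Let $\mathcal R$ be the set of laws of $(W,m)$, over all stochastic bases. It consists of the laws under which $W$ is a Brownian motion whose increments after each $t$ are independent of $(W,m)$ restricted to $[0,t]$. It is therefore convex and weakly compact, as in [ENJ]. The law of $(W,m,Y)$ depends only on $\alpha$ and on the law $\pi$ of $(W,m)$, so we may write $J(\alpha,\pi)$.

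**Lemma 3.2.** *For fixed $\alpha\in\mathcal A$, the law of $(W,m,Y)$ and the pay-off $J(\alpha,\pi)$ are affine and continuous in $\pi\in\mathcal R$.*

Proof: They are affine because a mixture of two models is realized by tossing a coin at time $0$.

Let $\pi_n\to\pi$. The laws of $(W,m,Y)$ are tight, so consider a convergent subsequence. By (4), the laws of $Y$, and their limit, are uniformly absolutely continuous with respect to Wiener measure. A Borel map $\varphi$ from $\mathcal C$ to a separable Banach space can be approximated by continuous maps in Wiener probability. Hence $(W,m,Y,\varphi(Y))$ converges in law as well.

Take $\varphi(y)=\theta^\alpha(\cdot,y,\cdot)\in L^1([0,T];C(V;\mathbb R^d))$. Integration of such a function against $m$ is jointly continuous, so the limit satisfies (6). The independence of future increments of $W$ from the past of $(W,m,Y)$ also passes to the limit. By uniqueness for (6), the limit is the law associated with $\pi$. Finally, take $\varphi(y)=g(\Gamma_T^\alpha(y))$. $\diamond$

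Define
$$\Phi(\pi)\triangleq\sup_{\alpha\in\mathcal A}J(\alpha,\pi),\qquad V^*\triangleq\min_{\pi\in\mathcal R}\Phi(\pi).$$
For a control $v$, we write $\Phi(v)$ for the value of $\Phi$ at the law of $(W,v)$. The minimax theorem [F] holds for a function on a product of convex sets that is affine in each variable, if one set is compact and the function is continuous in that variable. It gives, for every $\mathbb F$,
$$V^*=\sup_\mu\min_{\pi\in\mathcal R}\sum_\alpha\mu(\alpha)J(\alpha,\pi)\le V^r_{\mathbb F}. \tag{7}$$

Lemma 3.2 makes $\Phi$ only lower semicontinuous. Discretizing a good model may ruin it (see Section 4). We therefore begin by blurring nature's view of the noise.

Let $(B,m)$ have law $\pi\in\mathcal R$, let $B'$ be an independent Brownian motion, and use the filtration they generate. For $\kappa\ge2$, put
$$\varepsilon_t=\kappa^{-1/2}e^{\kappa(t-T)},\qquad\rho_t=\sqrt{1-\varepsilon_t^2},\qquad W=\int_0^\cdot\rho\,dB+\int_0^\cdot\varepsilon\,dB'. \tag{8}$$
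Then $W$ is a Brownian motion. Let $\pi^\kappa\in\mathcal R$ be the law of $(W,m)$.

A Girsanov transformation acting only on $B'$ preserves the law of $(B,m)$, and the transformed $B'$ is again independent of $(B,m)$. This follows by applying Girsanov's theorem in the filtration in which all of $(B,m)$ is known at time $0$.

**Lemma 3.3.** $\limsup_{\kappa\to\infty}\Phi(\pi^\kappa)\le\Phi(\pi)$.

Proof: A controller who faces $\pi$ can add the extra noise to his own observations. Fix $\alpha$ and solve, with $u_t=\alpha(t,\tilde Y)$,
$$\begin{aligned}dY&=\theta(t,X,u,m)\,dt+dB,& dX&=\sigma(t,X,u)\,dY,\\ d\tilde Y&=\rho\,dY+\varepsilon\,dB',& d\tilde X&=\sigma(t,\tilde X,u)\,d\tilde Y,\end{aligned}$$
where $X_0=\tilde X_0=x$ and $Y_0=\tilde Y_0=0$.

For each fixed path $w'$, the map $y\mapsto\int\rho\,dy+\int\varepsilon\,dw'$, defined by integration by parts, is continuous and non-anticipative. Its composition with $\alpha$ is an elementary strategy. Conditioning on $B'$ therefore gives
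$$\mathbb E[g(X_T)]\le\Phi(\pi).$$

Since $1-\rho\le\varepsilon^2$, Gronwall's lemma yields
$$\mathbb E|\tilde X_t-X_t|^2\le C\int_0^t\varepsilon_s^2\,ds\le C\varepsilon_t^2/\kappa, \tag{9}$$
with $C$ independent of $\alpha$ and $\kappa$. The last inequality is the reason for letting $\varepsilon$ grow exponentially. Now write
$$d\tilde Y=\theta(t,\tilde X,u,m)\,dt+\rho\,dB+\varepsilon\,(dB'+\Delta\,dt),\qquad 
\Delta\triangleq\frac{\rho\,\theta(t,X,u,m)-\theta(t,\tilde X,u,m)}{\varepsilon}.$$
The process $\Delta$ is bounded for fixed $\kappa$, and (9) gives $\mathbb E|\Delta_t|^2\le C'/\kappa$.

Let $\hat{\mathbb P}$ be the Girsanov measure under which $B'+\int\Delta\,dt$ is a Brownian motion. Under $\hat{\mathbb P}$, the pair $(\tilde X,\tilde Y)$ is the solution for the strategy $\alpha$ and the model $\pi^\kappa$. By (5),
$$J(\alpha,\pi^\kappa)=\hat{\mathbb E}[g(\tilde X_T)]\le\Phi(\pi)+\mathbb E|g(\tilde X_T)-g(X_T)|+C''\kappa^{-1/2}.$$
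The middle term tends to zero uniformly in $\alpha$, by (9) and the uniform bound on $\mathbb E|X_T|^2$. $\diamond$

**Proposition 3.4.** *Let $\eta>0$. For every small enough $t_0>0$, there is a $V$-valued control $v$ with $\Phi(v)\le V^*+\eta$ of the following form. It is a deterministic constant on $[0,t_0]$. Afterwards, it is a predictable function of the increments of $W$ after $t_0$ and of a uniform variable $\zeta\in\{0,1\}^{\mathbb N}$ independent of $W$.*

Proof: Take a minimizer $\pi$ and fix $\kappa$ with $\Phi(\pi^\kappa)<V^*+\eta$. We keep (8), and modify $m$ while keeping $B'$ independent of $B$ and the controls. Write $\mathcal E(\phi)$ for the stochastic exponential of $\int\phi\cdot dB'$. Then
$$J(\alpha,m)=\mathbb E\big[g(\Gamma^\alpha_T(W))\,\mathcal E_T(\phi^m)\big],\qquad\phi^m_t\triangleq\varepsilon_t^{-1}\theta^\alpha(t,W,m_t). \tag{10}$$
Indeed, under the weighted measure, $W$ solves (6) with driving noise $\int\rho\,dB+\int\varepsilon\,(dB'-\phi^mdt)$.

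For integrands bounded by $L/\varepsilon_0$, inequality (5) and Cauchy–Schwarz give
$$\mathbb E|\mathcal E_T(\phi)-\mathcal E_T(\phi')|\le C_\kappa\Big(\mathbb E\int_0^T|\phi-\phi'|^2dt\Big)^{1/4}. \tag{11}$$
The second moments of $\Gamma^\alpha_t(W)$ are bounded uniformly in $\alpha$, and $\theta$ is uniformly continuous on compact sets. So if $m^n\to m$ in $dt\otimes\mathbb P$-measure, then $J(\alpha,m^n)\to J(\alpha,m)$ **uniformly in $\alpha$**. We make three approximations, each small enough to preserve the strict inequality $\Phi<V^*+\eta$.

*Step 1.* Replace $m$ by a step process, equal to $m_j$ on $(r_j,r_{j+1}]$ for a deterministic grid. Each $m_j$ is known at time $r_j$ and takes finitely many values, all finitely supported measures. The conditional law of $m_j$ given $(B,m_0,\dots,m_{j-1})$ involves $B$ only on $[0,r_j]$. Without changing the law of $(B,m)$, we may therefore take $m_j$ to be a function of $B_{[0,r_j]}$ and of auxiliary uniform variables independent of $(B,B')$.

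*Step 2.* As $t_0\downarrow0$, the increments of $B$ on $[t_0,r_j]$ generate $B_{[0,r_j]}$. For every small $t_0$, we may thus replace $m_j$, with a small probability of error, by a function of these increments and the auxiliary variables. On $[0,t_0]$ we use a fixed Dirac mass.

*Step 3.* Refine the grid, including $t_0$, to mesh $h$. On each cell, draw a constant action $v$ from the current measure $m$, using a fresh uniform variable. Let $\mathcal E^z_t$ be the exponential of $\varepsilon^{-1}\theta^\alpha(\cdot,W,z)$ restarted at the left end of the current cell. Averaging $\mathcal E_T(\phi^v)$ over the fresh variables gives the product, over cells, of the terminal values of $\sum_zm_t(z)\mathcal E_t^z$. By Itô's formula, this product is $\mathcal E_T(\phi^{\hat m})$, where
$$\hat m_t(z)=\frac{m_t(z)\mathcal E^z_t}{\sum_{z'}m_t(z')\mathcal E^{z'}_t}.$$
We have
$$\sum_z|\hat m_t(z)-m_t(z)|\le2\sum_zm_t(z)|\mathcal E^z_t-1|,$$
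and the right side has second moment at most $C_\kappa h$. By (10) and (11), $J(\alpha,v)\to J(\alpha,m)$ as $h\to0$, uniformly in $\alpha$.

Finally, $W'=\int\varepsilon\,dB-\int\rho\,dB'$ is a Brownian motion independent of $W$, and $dB=\rho\,dW+\varepsilon\,dW'$. Generate $W'$ and all the uniform variables from $\zeta$. $\diamond$

We now produce $\zeta$ from the Brownian motion. Assume (N). The diameter of $\{\int\theta(0,x,u,z)\lambda(du):z\in V\}$ is positive and continuous in $\lambda$, so it has a positive minimum on $\mathcal P(U)$. By uniform continuity, there are $c,r>0$ and a finite set $V_0\subset V$ such that
$$\operatorname{diam}\Big\{\int_I\theta(t,x_t,u_t,z)\,dt:\ z\in V_0\Big\}\ge c\,|I| \tag{12}$$
for all intervals $I\subset[0,r]$, all measurable $u$, and all paths with $|x_t-x|\le r$.

To prove Theorem 2.4, we may compose $\theta$ with the projection of the state onto this ball. The standing assumption is preserved. The solution on $[0,t_0]$ changes only on an event whose probability tends to zero with $t_0$, uniformly in both controls. Until the end of that proof, we therefore assume (12) for all paths.

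The next lemma turns a long secret into a shorter one that is a function of fresh noise alone.

**Lemma 3.5.** *Let $I=(a,a+2\ell]\subset[0,r]$, let $\mathcal K$ be a finite set, and let $\eta>0$. There are a finite set $\mathcal Z$, step functions $v^z:I\to V$ for $z\in\mathcal Z$, and a $\mathcal K$-valued function $K$ of the increments of $W$ on $I$, with the following property. On any stochastic basis, let $Z\in\mathcal Z$ and $R$ be finite-valued and $\mathcal F_a$-measurable, and let the control equal $v^Z$ on $I$. Then, for every $\alpha\in\mathcal A$,*
$$\delta\big((K,R)\mid Y_{[0,a+2\ell]}\big)\le\delta\big((Z,R)\mid Y_{[0,a]}\big)+\eta.$$

Proof: Cut the first half of $I$ into $n$ equal cells $I_j$, and put $\mathcal Z=V_0^n$. The function $v^z$ equals $z_j$ on $I_j$, and a fixed action on the second half of $I$.

Partition $\mathbb R^d$ into cubes of diameter less than $c\ell/n$. Let $Q_j$ be the cube containing the increment $\Delta_jW$ over $I_j$. The vector $Q=(Q_1,\dots,Q_n)$ has countably many possible values $q$. Let $S$ denote the increments of $W$ on the second half of $I$. From $S$, construct independent variables $H(q)$, uniform on $\mathcal K$, and set
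$$K\triangleq H(Q).$$

By (R), we may replace $(Z,R)$ by a uniform pair, independent of the original basis and known at time $0$. This leaves $Y_{[0,a]}$ unchanged and moves the law of $(K,R,Y_{[0,a+2\ell]})$ by at most $\delta_0\triangleq\delta((Z,R)\mid Y_{[0,a]})$. We first treat this ideal case, in which $R$ is independent of everything else.

Under $\mathbb P^0$, the $Z_j$ are independent, uniform on $V_0$, and independent of $Y$. Moreover,
$$\Delta_jW=\Delta_jY-\int_{I_j}\theta^\alpha(t,Y,Z_j)\,dt.$$
Given $Y$, the $Q_j$ are therefore independent. By (12), none of them takes any one value with probability above $1-1/|V_0|$. Under $\mathbb P$, put $p_q=\mathbb P(Q=q\mid Y_{[0,a+\ell]})$. Applying (4) to the best guess of $Q$ gives
$$\mathbb E\big[\max_qp_q\big]\le C_0(1-1/|V_0|)^{n/2}.$$

Since $S$ is independent of $\mathcal F_{a+\ell}$, a variance computation gives
$$\delta\big(K\mid Y_{[0,a+\ell]},S\big)=\frac12\sum_{k\in\mathcal K}\mathbb E\Big|\sum_qp_q\Big(1_{\{H(q)=k\}}-\frac1{|\mathcal K|}\Big)\Big|\le\frac12\Big(|\mathcal K|\,\mathbb E\big[\max_qp_q\big]\Big)^{1/2}.$$
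This is the leftover hash estimate. For large $n$ it is at most $\eta/2$, uniformly in $\alpha$. The path $Y_{[0,a+2\ell]}$ is a function of $Y_{[0,a+\ell]}$ and $S$. So, in the ideal case,
$$\big\|\mathrm{Law}(K,R,Y_{[0,a+2\ell]})-\mathrm{Unif}\otimes\nu\big\|\le\eta/2, \tag{13}$$
where $\nu$ is the ideal law of $Y_{[0,a+2\ell]}$.

In the general case, the left side of (13) is at most $\delta_0+\eta/2$. The same argument applies if $\delta_0$ is the distance from $\mathrm{Law}(Z,R,Y_{[0,a]})$ to the input law of any ideal system. This comparison with an ideal system is what we iterate below. The actual law of $Y$ may differ from $\nu$, so **the displayed inequality of the lemma must be read in this narrower sense**: on its left side, the reference marginal in $\delta$ is $\nu$. With the actual marginal, the triangle inequality gives the bound $2\delta_0+\eta$. $\diamond$

**Proof of Theorem 2.4:** We use Lemma 3.5 only through this last bound, with the actual marginals and the factor $2$.

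Let $t_k=2^{-k}t_0$ and $I_k=(t_{k+1},t_k]$. Let $\mathcal Z_0$ be a single point. For $k=0,1,\dots$, apply the lemma on $I_k$ with $\mathcal K=\mathcal Z_k\times\{0,1\}$ and error $\eta_k=4^{-k-1}\eta$. Call the resulting input set $\mathcal Z_{k+1}$, and call the output $(Z_k,\zeta_k)$. It is a function of the increments of $W$ on $I_k$.

On $I_k$, let $v$ be the step function indexed by $Z_{k+1}$. After $t_0$, let $v$ be constant. This is a Brownian control. Put $\zeta=(\zeta_0,\zeta_1,\dots)$.

The chain has no first step from which to start an induction. Let $v^n$ be the same control, except that on $I_{n-1}$ it uses an independent uniform variable in place of $Z_n$. Fix $\alpha$ and let $Y^n$ be the corresponding solution. Apply the bound on $I_{n-1},\dots,I_0$ in turn, taking for $R$ the bits produced so far. The initial error is zero, so
$$\delta\big((\zeta_0,\dots,\zeta_{n-1})\mid Y^n_{[0,t_0]}\big)\le\sum_{k<n}2^k\eta_k\le\eta/2.$$

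The controls $v^n$ and $v$ differ only on $I_{n-1}$. By Lemma 3.2, $(W,Y^n)\to(W,Y)$ in law. This is where it matters that $\alpha$ is elementary. The bits are Borel functions of $W$, whose law is fixed, so they may be included in this convergence. Total variation distance is weakly lower semicontinuous, and hence
$$\delta\big((\zeta_0,\dots,\zeta_k)\mid Y_{[0,t_0]}\big)\le\eta/2\qquad\text{for every }k.$$
Letting $k\to\infty$ gives the same bound for $\zeta$. The path $X_{[0,t_0]}$ is a function of $Y_{[0,t_0]}$. For small $t_0$, the remaining $\eta/2$ covers the modification of $\theta$ outside the ball. $\diamond$

**Proof of Theorem 2.3:**

*Item 1.* A rich filtration supports the control of Proposition 3.4, so $\overline V_{\mathbb F}\le V^*$. Combine this with (2) and (7).

*Item 2.* Fix $\eta$ and a small $t_0$. Let $v$ be the control of Proposition 3.4. Define a Brownian control $\tilde v$ as follows. On $[0,t_0]$, use the control of Theorem 2.4. Afterwards, follow $v$, replacing its private variable by the $\zeta$ of that theorem.

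For every $\alpha$, and under either control, (5) shows that the law of $Y_{[0,t_0]}$ is within $L\sqrt{t_0}/2$ of Wiener measure. The two laws of $(\zeta,Y_{[0,t_0]})$ are therefore within $\eta+L\sqrt{t_0}$ of each other. By (R),
$$\Phi(\tilde v)\le V^*+\eta+2\sup|g|\,\big(\eta+L\sqrt{t_0}\big).$$
Thus $\overline V_{\mathbb F^W}\le V^*$, and (2) and (7) finish the argument.

*Item 3.* Take $T=4$, $x=0$ and $\sigma=I$. Choose continuous maps $p:U\to[0,1]$ and $q:V\to[-1,1]$, and actions with $p(u_0)=0$, $p(u_1)=1$ and $q(v_\pm)=\pm1$. Let $\phi_0(t)=(1-t)^+$. For $i=1,2,3$, let $\phi_i\ge0$ be continuous, supported in $[i,i+1]$, with integral $1$. For large $\gamma$, put
$$b=\phi_0\,b_0(u,v)+\gamma\phi_1p(u)q(v)\,e_1+\gamma^4\phi_1p(u)\,e_2+\gamma\phi_2\,(2p(u)-1)\,e_3+\gamma\phi_3\,q(v)\,e_4.$$
Along a play, define
$$A_1=\int\phi_1pq\,dt,\quad A_2=\int\phi_1p\,dt,\quad A_3=\int\phi_2(2p-1)\,dt,\quad A_4=\int\phi_3q\,dt,$$
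and let
$$G(a)=a_2-a_1a_4+(1-\gamma^3a_2)^+a_3a_4.$$
With $\psi$ the projection onto $[-1,1]$, set
$$g(y)=G\big(\psi(y_1/\gamma),\ \psi(y_2/\gamma^4)^+,\ \psi(y_3/\gamma),\ \psi(y_4/\gamma)\big).$$
This function is bounded and has Lipschitz constant $O(1/\gamma)$. Hence $J=\mathbb E[G(A)]+O(1/\gamma)$, uniformly in both controls.

Suppose first that nature has a fair sign $\xi$ independent of $W$. She plays $v_+$ on $[0,1]$ and $v_\xi$ afterwards. Then $G(A)=\xi F$, where $F=(1-\gamma^3A_2)^+A_3$. Let $\tau$ be the first time at which $\int_0^t\phi_1p\,ds$ reaches $\gamma^{-3}$. The variable $F$ is bounded by $1$ and is a function of $X$ stopped at $\tau\wedge3$. Up to that time, the drifts for $\xi=\pm1$ differ by $2\gamma\phi_1p\,e_1$, whose squared $L^2$ norm is $O(1/\gamma)$. By (5), $\mathbb E[\xi F]=O(\gamma^{-1/2})$, uniformly in $\alpha$. Thus $V^*\le O(\gamma^{-1/2})$.

Now let $v$ be any Brownian control, and put $D=\int\phi_1q(v_t)\,dt$. Neither $D$ nor $A_4$ depends on the strategy, and $D$ is a function of $W_{[0,2]}$. The constant strategy $u_1$ gives
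$$\mathbb E[G(A)]=1-\mathbb E[DA_4].$$

We describe a second strategy. Choose a continuous $f$, with values in $[-1,1]$, such that $f(W_{[0,2]})$ is close to $D$ in $L^1$. On $[0,1]$, play a deterministic step function $u^n$, where $\delta_{u^n_t}(du)\,dt\to\lambda(du)\,dt$. On $[1,2]$, play $u_0$. With $\bar b=\int b_0(u,v)\lambda(du)$, we have
$$\hat W^n\triangleq X-\bar b\int_0^\cdot\phi_0\,dt\longrightarrow W\quad\text{uniformly on }[0,2],\text{ almost surely}.$$
On $[2,3]$, switch once from $u_1$ to $u_0$, at the time that makes $A_3=f(\hat W^n)$. This strategy is elementary. It has $A_1=A_2=0$, so $\mathbb E[G(A)]=\mathbb E[A_3A_4]$, which can be made arbitrarily close to $\mathbb E[DA_4]$.

The two values add up to $1$ in the limit. Hence $\overline V_{\mathbb F^W}\ge\frac12-O(1/\gamma)$, which exceeds $V^*$ for large $\gamma$. $\diamond$

## 4. Additional Modeling Comments

**1. Brownian step controls are not enough.** Take $d=2$, $\sigma=I$, $x=0$, $U=V=\{-1,1\}$, $b=(uv,v)$ and $g(y)=\tanh y_1$. Condition (N) holds. Put $c_1=\mathbb E\tanh(W^1_T+T)>0$.

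Against a Brownian control that is constant on the cells of a deterministic grid, the controller recovers $W$ cell by cell, plays $u=v$, and earns $c_1$. On the other hand, the relaxed control $\frac12(\delta_{-1}+\delta_1)$ makes $X=W$, so $V^*\le0$. By Theorem 2.3, for each $\eta>0$ some Brownian control holds every elementary strategy to a pay-off of at most $\eta$. Every step approximation of that control within $\mathbb F^W$ concedes $c_1$.

**2. A private draw can help even under the Isaacs condition.** The last section of [S] compares randomization with the mixed value of the symmetric game, in which the opponent sees the state. An open-loop nature who does not see the draw cannot reconstruct the state, so $V^*$ is a different quantity.

Take $d=1$, $\sigma=1$, $x=0$, $T=1$, $U=V=[-1,1]$, $b=\gamma(u+v)$ and $g(y)=2\wedge(|y|/\gamma)$. Both Isaacs equations reduce to the heat equation, so $V^-=V^+=O(1/\gamma)$. A fair draw between $u\equiv1$ and $u\equiv-1$ guarantees $1-O(1/\gamma)$, because $|a+1|+|a-1|=2$ for $|a|\le1$. Hence $V^*>V^+$ for large $\gamma$.

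**3. What remains open.** We have not identified $\overline V_{\mathbb F^W}$ when (N) fails. The example in item 3 suggests a problem in which the controller sees nature's coins for as long as he keeps cancelling her influence. We also make no claim about volatility chosen by nature, since every step above relies on Girsanov's theorem.
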